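# Boosting with Query-Dependent Grading Scales: A Square-Root Threshold in List Length for Black-Box Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning to rank when every query has its own unknown grading scale. Each query has $m$ documents with conditionally independent grades in $[0,1]$. The expected grade is a query-dependent, nondecreasing, 1-Lipschitz function of a common score, which is a combination of $[-1,1]$-valued base functions with coefficient 1-norm at most $L$. We give a boosting method that makes polynomially many calls to a least squares base learner and, for every distribution of queries, has squared ranking error $O(\sqrt L/m+m^{-2/3})$. For $L\ge 24$, every method that reaches the base class through polynomially many pointwise calls has worst-case error $\Omega(\min\{1,\sqrt L/m\})$. The bounds match for $m\le L^{3/2}$. Efficient black-box ranking therefore has a threshold at lists of length about $\sqrt L$, although lists of length two are statistically sufficient. For explicit linear scores, we show that no fixed list length suffices for polynomial statistical query algorithms.

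## 1 Introduction

Relevance grades are hard to compare across queries. Judges differ in strictness, and a document rated good for a difficult query may be worse than one rated fair for an easy query. This is a main reason to train ranking functions on preferences within a query. Zheng, Zha, Zhang, Chapelle, Chen and Sun [21] extended gradient boosting [6] to such data, using only a regression black box. In their experiments, preferences extracted from grades worked better than regression on the same grades. Their convergence theorem concerns a convex surrogate loss. It leaves open whether a regression black box can recover the correct order when the scale really does change from query to query.

With one unknown scale shared by all the data, this is the single-index model. The Isotron and its successors learn it efficiently [8, 9, 10], and it has recently been used for preference optimization [11]. Applied to each query separately, these methods need a list long enough to learn the score from that list alone. Models with group-specific effects are classical in econometrics, where rank estimators are consistent but require optimizing a discontinuous objective [1, 15]. In Web search, query-level isotonic regression [20] and monotone retargeting [2] fit a separate scale to each query. Statistical comparisons of pointwise and pairwise losses appear in [13]. We know of no earlier distribution-free guarantee for an efficient method with noisy grades and arbitrary monotone Lipschitz scales that vary by query.

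We show that the answer depends on the number $m$ of graded documents per query, compared with the 1-norm $L$ of the target score.

- If $m/\sqrt L$ is large, a pairwise boosting method ranks accurately using polynomial resources (Theorem 1).
- If $2\le m\le\sqrt{L/6}$, every efficient method based on a pointwise black box has constant error on some instance, however many training queries it uses (Theorem 2).
- The obstacle is computational, since exhaustive search succeeds for every $m\ge2$ (Proposition 2).

We prove the square-root threshold in the black-box model. For explicit linear scores, Theorem 3 gives a weaker statistical query lower bound that rules out every fixed list length.

## 2 A Boosting Method with Moving Targets

THE MODEL. Let $\mathcal C$ be a finite class of functions from a domain $\mathcal X$ to $[-1,1]$. For $L\ge1$, put
$$\mathcal H=L\cdot\operatorname{conv}(\mathcal C\cup-\mathcal C).$$
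The unknown score is $h^*\in\mathcal H$. A query consists of feature vectors $x=(x_1,\dots,x_m)$, with $m\ge2$, and a nondecreasing 1-Lipschitz function $u:\mathbb R\to[0,1]$, called its *scale*. The pair $(x,u)$ has an arbitrary distribution. Given $(x,u)$, the grades $y_1,\dots,y_m\in[0,1]$ are independent, with means
$$p_j=u(h^*(x_j)).\tag{1}$$
We call $p_j$ the relevance of document $j$. The learner observes independent copies of $(x,y)$ and never observes $u$.

Write $|\cdot|$ for the Euclidean norm. If a ranking $\pi$ puts document $\pi(i)$ in position $i$, its *ranking error* is
$$\operatorname{err}(\pi)=\min_{v_1\ge\dots\ge v_m}\frac1m\sum_{i=1}^m(p_{\pi(i)}-v_i)^2.\tag{2}$$
This vanishes exactly when $\pi$ sorts the relevances correctly. A function $h$ ranks by decreasing value, with ties broken by index, and we write $\operatorname{err}(h)$ for its error on a fresh query.

This error controls discounted cumulative gain (DCG). For discounts $d_1\ge\dots\ge d_m$, replacing $p$ by the minimizer in (2) changes the DCG of any ranking by at most $|d|\sqrt{m\operatorname{err}(\pi)}$ and makes $\pi$ optimal. The DCG regret of $\pi$ is therefore at most $2|d|\sqrt{m\operatorname{err}(\pi)}$.

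We also consider *estimation*. Here the learner sees the grades of the fresh query as well, outputs $\hat p\in[0,1]^m$, and incurs the error $|\hat p-p|^2/m$.

THE BASE LEARNER. As in [21], the class is accessed through a regression routine $\mathcal A$. Given points, real targets, nonnegative weights and a tolerance, it returns a member of $\mathcal C$ whose weighted squared error is minimal up to that tolerance. Two calls give a fit over $\mathcal C\cup-\mathcal C$. A learner is *efficient* if its number of calls is polynomial in $L$, $m$ and $\log|\mathcal C|$. It is given an upper bound on $|\mathcal C|$, and its sample size may be any function of that bound, $L$ and $m$.

THE METHOD. Suppose a rule assigns to each $h\in\mathcal H$ and each graded list a correction $c(h)=c(h;x,y)\in[-B,B]^m$, where $B\ge1$. Algorithm 1 repeatedly regresses on the corrected scores.

---

**Algorithm 1** Boosting with Moving Targets

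---

Set $h_1=0$. For $k=1,\dots,T$:

1. Draw $n$ fresh graded lists. Give document $j$ of each list the target $z_j=h_k(x_j)+\eta\,c_j(h_k)$.
2. Set $a_0=0$. For $i=0,\dots,I-1$, with $s_i=2/(i+2)$:
   - fit $g_i\in\mathcal C\cup-\mathcal C$ to the targets $(z_j-(1-s_i)a_i(x_j))/(s_iL)$, using weights $1/(nm)$ and tolerance 1;
   - set $a_{i+1}=(1-s_i)a_i+s_iLg_i$.
3. Set $h_{k+1}=a_I$.

Return $\hat h$, chosen uniformly from $h_1,\dots,h_T$.

---

For vectors $a,b\in\mathbb R^m$ that depend on a graded list, let $\langle a,b\rangle_P=\mathbb E\frac1m\sum_ja_jb_j$, with norm $\|\cdot\|_P$. A function $h$ is identified with $(h(x_j))_j$.

**Proposition 1** *For every $\epsilon\in(0,1]$, the parameters of Algorithm 1 can be chosen so that it makes $\operatorname{poly}(L,B,1/\epsilon)$ calls, uses $\operatorname{poly}(L,B,1/\epsilon)\log(2|\mathcal C|)$ lists, and satisfies*
$$\mathbb E\langle c(\hat h),h^*-\hat h\rangle_P\le2\epsilon .$$

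The proof, given in the appendix, combines the usual analysis of projected gradient steps with greedy approximation as in [14]. In contrast to [6, 21], the correction need not be the gradient of any loss. As in the Isotron, it only has to point toward $h^*$ whenever the current function is inaccurate. The main task is to construct such a correction from a short list with an unknown scale.

## 3 Learning Ranking Functions with Unknown Scales

THE CORRECTION. Our rule uses fewer than $3m/2$ pairs per list. Adjacent pairs detect rapid oscillation of relevance along the current ranking. A second set of pairs detects slower departures from monotonicity. The weights of the second set are computed from the odd positions and applied to the even positions, so they are independent of the grades they multiply.

---

**Algorithm 2** Pairwise Correction for One Query

---

1. Renumber the documents in the order given by $h$, so that $t_j=h(x_j)$ satisfies $t_1\ge\dots\ge t_m$. Put $\nu=\lfloor m/2\rfloor$ and $\gamma=m^{-2}$.
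2. Let $\hat v\in\mathbb R^\nu$ be the nonincreasing least squares fit to $y^o=(y_1,y_3,\dots,y_{2\nu-1})$. Put $K_l=\sum_{i\le l}(\hat v_i-y^o_i)$.
3. Give the pair $(i,i+1)$ the weight $\sqrt L$, for $1\le i<m$. Give the pair $(2l,2l+2)$ the weight $K_l$, for $1\le l<\nu$.
4. Start from $c=0$. For each of these pairs $(i,j)$, with weight $w_{ij}$, add
$$w_{ij}\,\frac{y_i-y_j}{t_i-t_j+\gamma}$$
to $c_i$ and subtract it from $c_j$.

---

Division by a regularized margin comes from algorithms for halfspaces with Massart noise [3, 5]. Differencing neighboring observations to remove an unknown function is familiar from partially linear regression [19].

Let $\Pi$ denote Euclidean projection onto the cone of nonincreasing vectors, so that $\hat v=\Pi y^o$. The entries of a projection are averages of the input over blocks, and hence $\hat v\in[0,1]^\nu$. The cone contains all constant vectors and the indicators of initial segments. The optimality conditions for the projection therefore give
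$$\langle y^o-\hat v,\hat v\rangle=0,\qquad 0\le K_l\le\nu,\qquad K_0=K_\nu=0.\tag{3}$$
In particular, $|c_j|\le B:=2m^2(\sqrt L+m)$.

We need the following form of the standard risk bound for isotonic regression. It is proved in the appendix, and it does not require a monotone mean.

**Lemma 1** *If $y\in[0,1]^\nu$ has independent coordinates and mean $p$, then for an absolute constant $C_0$,*
$$\mathbb E|\Pi y-\Pi p|^2\le\mathbb E\langle y-p,\Pi y\rangle\le C_0\nu^{1/3}.$$

THE MAIN INEQUALITY. The next lemma holds for each query separately, which is why no assumption on the distribution of queries is needed.

**Lemma 2** *For every $h\in\mathcal H$ and every query $(x,u)$, the output of Algorithm 2 satisfies*
$$\mathbb E_y\sum_{j=1}^mc_j\,(h^*(x_j)-h(x_j))\ \ge\ \frac m2\operatorname{err}(h)-3\sqrt L-C_0m^{1/3}-1 .$$

*Proof.* Use the numbering of Algorithm 2, which does not depend on $y$, and put $f_j=h^*(x_j)$. For a pair $i<j$, write
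$$\Delta_{ij}=p_i-p_j,\qquad s_{ij}=t_i-t_j+\gamma\ge\gamma .$$
Each weight $w_{ij}$ is nonnegative and independent of $(y_i,y_j)$. The left side of the lemma therefore equals $\sum\mathbb E[w_{ij}]\,D_{ij}$, summed over the selected pairs, where
$$D_{ij}=\frac{\Delta_{ij}\,\big((f_i-f_j)-(t_i-t_j)\big)}{s_{ij}} .$$
Since $u$ is nondecreasing and 1-Lipschitz, $\Delta_{ij}(f_i-f_j)\ge\Delta_{ij}^2$. Using also $\gamma\Delta_{ij}\ge-(\Delta_{ij}^2+\gamma^2)/2$, we obtain
$$D_{ij}\ge\frac{\Delta_{ij}^2+\gamma\Delta_{ij}}{s_{ij}}-\Delta_{ij}\ge\frac{\Delta_{ij}^2}{2s_{ij}}-\Delta_{ij}-\frac\gamma2 .\tag{4}$$

*Adjacent pairs.* Let $V=\sum_{i<m}|\Delta_{i,i+1}|$. Two sums telescope:
$$\sum_{i<m}\Delta_{i,i+1}\le1,\qquad\sum_{i<m}s_{i,i+1}\le2L+m\gamma\le3L .$$
For every $s>0$ we have $\sqrt L\,\Delta^2/(2s)\ge|\Delta|-s/(2\sqrt L)$. By (4), the adjacent pairs contribute at least
$$V-\tfrac32\sqrt L-\sqrt L-\tfrac12m\gamma\sqrt L\ \ge\ V-3\sqrt L .\tag{5}$$

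*Even pairs.* Let $p^o=(p_1,p_3,\dots,p_{2\nu-1})$ and $p^e=(p_2,p_4,\dots,p_{2\nu})$. Drop the quadratic term in (4) and sum by parts using (3). The even pairs contribute at least
$$-\mathbb E\sum_{l<\nu}K_l(p^e_l-p^e_{l+1})-\frac{\nu^2\gamma}2\ \ge\ \mathbb E\langle y^o-\hat v,p^e\rangle-\frac18 .$$
By the orthogonality in (3),
$$\langle y^o-\hat v,p^e\rangle=\langle p^o-\hat v,p^e-\hat v\rangle+\langle y^o-p^o,p^e-\hat v\rangle .$$
The second term has expectation at least $-C_0m^{1/3}$ by Lemma 1. The first term equals
$$\tfrac12\big(|p^o-\hat v|^2+|p^e-\hat v|^2-|p^o-p^e|^2\big).$$

The vector $(\hat v_1,\hat v_1,\hat v_2,\hat v_2,\dots)$, followed by a zero if $m$ is odd, is nonincreasing. Hence
$$|p^o-\hat v|^2+|p^e-\hat v|^2\ge m\operatorname{err}(h)-1 .$$
Also $|p^o-p^e|^2\le V$. The even pairs thus contribute at least
$$\frac m2\operatorname{err}(h)-\frac V2-C_0m^{1/3}-\frac58 .$$
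Adding (5) proves the lemma. ∎

**Theorem 1** *In model (1), for every $L\ge1$, $m\ge2$ and distribution of queries, Algorithm 1 with the correction of Algorithm 2 returns $\hat h\in\mathcal H$ with*
$$\mathbb E\operatorname{err}(\hat h)\le\frac{6\sqrt L}m+O(m^{-2/3}).$$
*It makes $\operatorname{poly}(L,m)$ calls and uses $\operatorname{poly}(L,m)\log(2|\mathcal C|)$ training lists. Isotonic regression of a fresh query's grades along the order of $\hat h$ has expected estimation error $O(\sqrt L/m+m^{-2/3})$.*

*Proof.* Apply Proposition 1 with $\epsilon=1/m$, and average Lemma 2 over the query and over $\hat h$. This gives
$$\frac m2\,\mathbb E\operatorname{err}(\hat h)\le3\sqrt L+C_0m^{1/3}+3 .$$
For estimation, number the documents in the order of $\hat h$. Then $|\Pi y-p|^2\le2|\Pi y-\Pi p|^2+2m\operatorname{err}(\hat h)$, and Lemma 1 applies. ∎

REMARK. Apart from the regression in step 2 of Algorithm 1, the analysis uses only that $\mathcal H$ is closed, convex and bounded by $L$. Any efficient agnostic least squares learner that returns a member of such a class can replace that step. In particular, the same error bound is attained in polynomial time for linear scores $\langle w,x\rangle$ with $|w|\le L$ and $|x|\le1$.

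## 4 Hardness Results

Short lists contain enough information to rank well. The following is proved in the appendix.

**Proposition 2** *In model (1), for every $m\ge2$ and $\epsilon>0$, an exhaustive search with full access to $\mathcal C$ attains expected ranking error at most $\epsilon$ from $\operatorname{poly}(L,1/\epsilon)\log(2|\mathcal C|)$ lists.*

We now show that this information cannot be extracted efficiently through the black box. The learner in the next theorem may be randomized and adaptive. It may call $\mathcal A$ on any points of the domain, and it receives the full table of each returned function. It may rank the test list jointly and make calls after seeing that list. Its output need not be a scoring function.

**Theorem 2** *Let $L\ge24$, $m\ge2$ and $k=\min\{m,\lfloor\sqrt{L/6}\rfloor\}$. Consider any learner that uses at most $n$ training lists and $T\ge1$ calls. Each of the following holds on some instance of (1) with binary grades, an exact base learner, and a $\{\pm1\}$-valued class satisfying $\log|\mathcal C|=O(m\log(mT))$:*

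1. *The expected ranking error is at least $k/(400m)$.*
2. *The expected estimation error is at least $k/(400m)$.*
3. *With probability at least $1/40$, the top-ranked document has relevance 0 while another document has relevance 1.*

For $\{\pm1\}$-valued functions, every sum of pointwise losses is affine in the function values. The theorem therefore covers a black box for any pointwise loss. It also covers the scale-invariant class $\{\alpha g:\alpha\in\mathbb R,\ g\in\mathcal C\}$, as in [21], because least squares over that class can be solved with two calls.

The proof has three steps.

TWO KINDS OF QUERY. We first construct scores whose conditional means do not depend on the grades. For $j\le k$, put
$$r_j=\frac14+\frac{2j-1}{4k},\qquad a=\frac1{8k},\qquad b_j=\frac{r_j(1-r_j)}a\le2k .$$
Documents $j>k$ always have score $f_j=0$ and relevance $p_j=0$. For the first $k$ documents, a fair coin chooses between two constructions.

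- In a *sharp* query, the $p_j\in\{0,1\}$ are independent with means $r_j$, and $f_j=p_j$.
- In a *flat* query, the $\xi_j$ are independent uniform signs, and
$$p_j=r_j+a\xi_j,\qquad f_j=5kj-b_j\xi_j .$$

The grades are Bernoulli with means $p_j$.

Both kinds of query obey (1). For a sharp query, let $u$ truncate its argument to $[0,1]$. In a flat query, $f_1\ge3k$, and for $j<k$ we have $f_{j+1}-f_j\ge k$ and $0<p_{j+1}-p_j<1$. Linear interpolation through $(0,0)$ and the points $(f_j,p_j)$, extended by constants, is then a valid scale. In both cases $|f_j|\le6k^2\le L$.

Under either construction, the first $k$ grades are independent Bernoulli variables with means $r_j$. The kind of query is therefore independent of $y$. In a sharp query, $f_j=y_j$. In a flat query, Bayes' rule gives
$$\mathbb E[\xi_j\mid y]=\frac{a(y_j-r_j)}{r_j(1-r_j)},$$
so the conditional mean of $f_j$ is $5kj-(y_j-r_j)$. On averaging the two cases, the dependence on $y$ cancels:
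$$\mathbb E[f_j\mid y]=\frac{5kj+r_j}2\qquad(j\le k).\tag{6}$$

THE CLASS. Let $\zeta=1/1200$, choose an integer $Q\ge(n+1)^2/\zeta$, and take $\mathcal X=[Q]\times[m]$. For each $q\in[Q]$, draw scores and relevances independently as above, and attach them to the list $((q,1),\dots,(q,m))$. A random query has a uniform index $q$.

Put $N=24k^3$. Each $f_j$ is an integer multiple of $1/(2k)$, so $4kf_j$ is an even integer in $[-N,N]$. At each point $(q,j)$, independently choose signs $g_1(q,j),\dots,g_N(q,j)$ uniformly subject to having sum $4kf_j$. Then
$$h^*=\frac1{4k}\sum_{i=1}^Ng_i$$
takes the prescribed scores and has coefficient 1-norm $6k^2\le L$. We call the $g_i$ the hidden functions. By (6), the conditional mean of $g_i(q,j)$ given one set of grades for query $q$ is
$$\mu_j=\frac{5kj+r_j}{12k^2}\quad(j\le k),\qquad\mu_j=0\quad(j>k).$$

Now draw $M$ further functions, called decoys. All their values are independent signs, with mean $\mu_j$ at $(q,j)$. We set
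$$\delta=\frac\zeta{TNm},\qquad M=\lceil\delta^{-3m}\rceil .$$
The class $\mathcal C$ consists of the hidden functions and the decoys, so $\log|\mathcal C|=O(m\log(mT))$. The base learner is exact and breaks ties by a fixed order in which the decoys come first.

Concealing a good solution among alternatives that an oracle cannot distinguish from it is a familiar approach to lower bounds [7, 18]. Identity (6) makes it possible here even though the model is correctly specified.

THE HIDDEN FUNCTIONS ARE RARELY RETURNED. The $n$ training indices and the test index are distinct except with probability $\zeta$. Condition on distinct indices, on all their grades, and on the learner's random choices. Under this conditioning, for fixed $i$ and $j$, the values $(g_i(q,j))_{q\in[Q]}$ are independent signs with mean $\mu_j$. They thus have the same law as the corresponding values of a decoy.

A call to $\mathcal A$ maximizes a linear functional $\ell=\sum_{j=1}^m\ell_j$, where $\ell_j$ involves only the points $(q,j)$, $q\in[Q]$. For a fresh decoy $g$, choose quantiles $\theta_j$ such that
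$$\Pr(\ell_j(g)>\theta_j)\le\delta\le\Pr(\ell_j(g)\ge\theta_j),$$
and put $\theta(\ell)=\sum_j\theta_j$. A union bound over positions for $g_i$, and independence over positions for $g$, give
$$\Pr(\ell(g_i)>\theta(\ell))\le m\delta,\qquad\Pr(\ell(g)\ge\theta(\ell))\ge\delta^m .\tag{7}$$

Consider a *reference run*, in which the learner receives the same data but $\mathcal A$ optimizes over the decoys only. Its calls are conditionally independent of the hidden functions. By (7), except with probability $TNm\delta=\zeta$, no hidden function exceeds the threshold of any of these calls.

Next, fix a sequence of fewer than $T$ decoy indices. If those decoys were the answers so far, they determine the next call, and at least $M-T$ other decoys are independent of that call. There are at most $M^T$ such sequences. The probability that some call of the reference run has no decoy reaching its threshold is therefore at most
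$$M^T\exp(-(M-T)\delta^m)\le\zeta .$$
For the last inequality, put $X=\delta^{-m}\ge(1200T)^2$. Then $T\log M\le X$ and $(M-T)/X\ge X^2-1$.

Outside these events, a decoy is optimal in every call. The actual run thus coincides with the reference run except with probability $3\zeta=1/400$.

*Proof of Theorem 2.* We bound each error in the reference run, given distinct indices. For ranking, the test grades are not shown, so the output is independent of the test query's relevances.

Let $e\in[0,1]$ be the error (2) of the induced ranking of documents $1,\dots,k$, normalized by $k$. Then $\operatorname{err}\ge ke/m$. Form $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of these documents. In a sharp query, each pair has relevance 0 ranked above relevance 1 with probability at least $1/16$. Such a pair adds at least $1/2$ to the sum of squares. Hence
$$\mathbb Ee\ge\frac12\cdot\frac13\cdot\frac1{16}\cdot\frac12=\frac1{192}.$$
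Similarly, compare the top-ranked document with any other document among $1,\dots,k$. The event in part 3 has probability at least $\frac12\cdot\frac1{16}=\frac1{32}$.

For estimation, condition on the test grades. For $j\le k$, the relevance $p_j$ equals $y_j\in\{0,1\}$ with probability $1/2$, and otherwise lies in $[1/4,3/4]$. Every estimate of $p_j$ therefore has expected squared error at least $1/64$. The same bound holds for the average over $j\le k$.

All three quantities lie in $[0,1]$, so passing to the actual run loses at most $1/400$. Averaging over the random construction then gives a fixed instance for each claim. ∎

Part 3 holds for every $m$. It shows that a guarantee such as Theorem 1 has to average over the list, because long lists do not make the first position learnable in this model.

**Corollary 1** *Let $L\ge24$ and $m\ge2$. In model (1), the best worst-case expected ranking error of an efficient black-box learner is*
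$$\Theta\big(\min\{1,\sqrt L/m\}\big)\qquad\text{for }m\le L^{3/2}.$$
*For every $m$, the best worst-case expected estimation error of such a learner is*
$$\Theta\big(\min\{1,\ \sqrt L/m+m^{-2/3}\}\big).$$

*Proof.* Any polynomial in $L$, $m$ and $m\log(mT)$ is at most $T$ when $T$ is large. Theorem 2 therefore applies to every efficient learner. Since $m^{-2/3}\le\sqrt L/m$ for $m\le L^{3/2}$, the first claim follows from Theorem 1.

For the second claim, it remains to prove the classical bound $\Omega(m^{-2/3})$ for large $m$. Let the scores be $j/m$, and split $[0,1]$ into $J=\lceil m^{1/3}\rceil$ equal intervals. Start from $u(t)=1/4+t/2$. On each interval, add or subtract a tent with slopes $\pm1/2$ that vanishes at the endpoints. Draw the signs independently for each query, so that the training data say nothing about the test signs. The resulting scales are nondecreasing and 1-Lipschitz, with values in $[1/4,3/4]$.

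Changing one sign changes $p$ by squared distance $\Theta(m/J^3)=\Theta(1)$. It changes the law of the Bernoulli grades by Kullback–Leibler divergence $O(1)$. Assouad's lemma [16] gives average estimation error $\Omega(J/m)=\Omega(m^{-2/3})$. ∎

EXPLICIT LINEAR SCORES. Short lists also cause difficulty when the class is known. Let $\mathcal C$ be the $d$ coordinate functions on $[-1,1]^d$. A statistical query algorithm [12] accesses the data by requesting expectations of $[-1,1]$-valued functions of an entire graded list. Each request is answered to within a stated tolerance.

**Theorem 3** *For every $m\ge2$ and $A\ge1$ there is an $L$ such that the following holds for infinitely many $d$. Every statistical query algorithm that makes at most $d^A$ requests of tolerance $d^{-A}$ and then outputs a ranking rule has expected ranking error at least $1/4000$ on some instance of (1).*

*Proof.* As in the lower bound for Massart noise in [4], we make a low-degree polynomial linear by using monomials as features.

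*Construction.* Let $s$ be a large multiple of 16, and let $n\to\infty$ with $s$ fixed. Draw $z$ uniformly from $\{\pm1\}^{m\times n}$. For a hidden set $S$ of $s$ columns, define
$$G_j=\sum_{i\in S}z_{ji},\qquad\sigma_j=\prod_{i\in S}z_{ji},\qquad W=\Big(1-\frac{\sum_jG_j^2}{ms^2}\Big)^{s/16}\in[0,1].$$
The grades are Bernoulli with means
$$p_j=r_j+\frac{\sigma_jW}4,\qquad r_j=\frac12+\frac j{16m}.$$

Put $w=\lceil\sqrt{16ms\log(16m)}\rceil$, and call $z$ central if all $|G_j|\le w$. If $z$ is not central, then $W\le1/(16m)$, and so $p_1<\dots<p_m$.

The sign $\sigma_j$ is a function of $G_j$. By interpolation on the integer grid, $p_j$ therefore agrees on central $z$ with a polynomial $F_j(G)$ of degree at most $2mw$. Define
$$f_j=F_j(G)+\Lambda j\sum_{l=1}^m\prod_{i=-w}^w(G_l-i)^2,\qquad\Lambda=1+2\max_{j,z}|F_j(G)| .$$
For central $z$ we have $f_j=p_j$. For all other $z$ we have $f_{j+1}-f_j\ge1$. A valid scale exists in both cases.

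Each $f_j$ has degree at most $\kappa=6mw$ in $z$. Let the feature vector of document $j$ have $m$ blocks. Block $j$ lists all multilinear monomials in $z$ of degree at most $\kappa$, and the other blocks are zero. Then $d\le m(mn+1)^\kappa$. The scores $f_j$ are the values of one linear function, whose coefficient 1-norm is bounded by an $L$ depending only on $m$ and $s$. Since $\kappa=O(\sqrt s)$ for fixed $m$, we may choose $s>6A\kappa$.

*The requests do not reveal $S$.* In a reference distribution, let the grades be independent Bernoulli variables with means $r_j$, independent of $z$. The likelihood ratio of instance $S$ to the reference is
$$1+\varphi_S=\prod_{j=1}^m\Big(1+\frac{\sigma_jW(y_j-r_j)}{4r_j(1-r_j)}\Big)\le2^m .$$
Since $W$ has degree $s/8$, for nonempty $J\subseteq[m]$ every Fourier character of $W^{|J|}\prod_{j\in J}\sigma_j$ contains at least $7s|J|/8$ variables from the rows in $J$. Hence every character of $z$ occurring in $\varphi_S$ involves at least $s/2$ columns, all of them in $S$.

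A fixed set of at least $s/2$ columns lies in a uniformly random $S$ with probability at most $(s/n)^{s/2}$. For any request $\psi$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\mathbb E_S\big(\mathbb E_{\rm ref}[\psi\varphi_S]\big)^2\le4^m(s/n)^{s/2}.$$
Answer every request with its reference expectation. By Markov's inequality, all the answers are valid except with probability
$$d^{3A}4^m(s/n)^{s/2}=o(1).$$
The ranking rule produced from these answers is independent of $S$.

*The error.* The empirical distribution of the columns of $z$ converges to the uniform distribution on $\{\pm1\}^m$. Given $z$, the $s$ columns selected by a random $S$, taken in random order, are therefore uniform up to expected total variation $o(1)$. It suffices to bound the expected error of a fixed ranking.

Since $\mathbb E(1-W)\le1/16$, we have $W\ge1/2$ with probability at least $7/8$. Suppose document $i$ is ranked above document $j$. With probability at least $1/4-1/8$, we have $\sigma_i=-1$, $\sigma_j=1$ and $W\ge1/2$. In that event $p_j-p_i\ge1/8$, and the pair adds at least $1/128$ to the sum in (2). Using $\lfloor m/2\rfloor\ge m/3$ disjoint pairs gives expected error at least $1/3072-o(1)$. Some $S$ attains this bound. ∎

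## 5 Conclusions and Future Work

A regression black box can learn a ranking function under arbitrary query-dependent monotone Lipschitz scales, provided the lists are long compared with $\sqrt L$. Below that length, adding training queries does not help an efficient black-box method in the worst case, although it does help exhaustive search. How a judging budget is divided between queries and documents can thus decide whether the problem is tractable.

Three questions remain open: 1) whether the term $m^{-2/3}$ is necessary for ranking when $m>L^{3/2}$, as it is for estimation; 2) where the threshold lies for explicit linear scores, for which our bounds leave a gap; and 3) how far the polynomial cost of Algorithm 1, which we have not optimized, can be reduced.

## Appendix: Convergence results

*Proof of Proposition 1.* Set
$$\eta=\epsilon/B^2,\qquad T=\lceil L^2/(\eta\epsilon)\rceil,\qquad\delta=\eta\epsilon/(2L).$$
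All targets satisfy $|z_j|\le2L$.

Consider one round. Let $\bar h$ minimize the empirical squared error over $\mathcal H$, and let $e_i$ be the excess empirical error of $a_i$ over $\bar h$. Write $\bar h=L\,\mathbb Eg$ for a random $g\in\mathcal C\cup-\mathcal C$. By convexity, using this random $g$ in the update would give expected excess at most $(1-s_i)e_i+s_i^2L^2$. The tolerance adds at most $s_i^2L^2$. Thus
$$e_{i+1}\le(1-s_i)e_i+2s_i^2L^2,$$
and induction gives $e_I\le8L^2/(I+2)$.

Given $h_k$, the $n$ lists with their targets are independent. Apply symmetrization and contraction to each document index $j$ separately, and average over $j$. The expected uniform deviation over $\mathcal H$ between empirical and population squared error is then $O(L^2\sqrt{\log(2|\mathcal C|)/n})$. With $I=O(L^2/\delta^2)$ and $n=O(L^4\log(2|\mathcal C|)/\delta^4)$, we obtain
$$\mathbb E\big[\|h_{k+1}-z\|_P^2\mid h_k\big]\le\min_{h\in\mathcal H}\|h-z\|_P^2+\delta^2,\qquad z=h_k+\eta c(h_k).$$

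Let $h^\circ$ attain the minimum. Convexity of $\mathcal H$ gives $\mathbb E\|h_{k+1}-h^\circ\|_P\le\delta$ and $\|h^\circ-h^*\|_P\le\|z-h^*\|_P$. Since $\mathcal H$ has diameter at most $2L$,
$$\mathbb E\|h_{k+1}-h^*\|_P^2\le\mathbb E\|h_k-h^*\|_P^2-2\eta\,\mathbb E\langle c(h_k),h^*-h_k\rangle_P+\eta^2B^2+4L\delta .$$
Summing over $k$ yields
$$\mathbb E\langle c(\hat h),h^*-\hat h\rangle_P\le\frac{L^2}{2\eta T}+\frac{\eta B^2}2+\frac{2L\delta}\eta\le2\epsilon .\qquad∎$$

*Proof of Lemma 1.* Put $\xi=y-p$, $R=|\Pi y-\Pi p|$ and $U=\langle\xi,\Pi y-\Pi p\rangle$. Projection onto a closed convex set satisfies $R^2\le U$. Also $\mathbb EU=\mathbb E\langle\xi,\Pi y\rangle$. This proves the first inequality.

Let $\mathcal M$ be the set of nonincreasing vectors in $[0,1]^\nu$. Put $\rho=\nu^{1/6}$ and
$$Z=\sup\{\langle\xi,v-\Pi p\rangle:\ v\in\mathcal M,\ |v-\Pi p|\le\rho\}.$$
The logarithm of the Euclidean covering number of $\mathcal M$ at radius $t$ is $O(\sqrt\nu/t)$ [17, Theorem 2.7.5]. The process $v\mapsto\langle\xi,v\rangle$ is sub-Gaussian, so Dudley's entropy bound gives
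$$(\mathbb EZ^2)^{1/2}=O(\nu^{1/4}\rho^{1/2})=O(\nu^{1/3}).$$
If $R\le\rho$, then $U\le Z$. Otherwise, convexity of $\mathcal M$ gives $U\le ZR/\rho\le Z\sqrt U/\rho$. In both cases $U\le Z+Z^2/\rho^2$, and taking expectations completes the proof. ∎

*Proof of Proposition 2.* For the ranking $\pi$ induced by $h$, define
$$\rho(h)=\mathbb E\frac1{m^2}\sum_{i<j}(p_{\pi(j)}-p_{\pi(i)})_+ .$$
Since $t_+=(t+|t|)/2$, this differs by a constant independent of $h$ from the mean of the observable quantity
$$\frac1{2m^2}\sum_{i<j}(y_{\pi(j)}-y_{\pi(i)}).$$
Minimize the empirical mean of this quantity over all averages of $s$ members of $L(\mathcal C\cup-\mathcal C)$.

By sampling from the representation of $h^*$, one such average $h$ has $\|h-h^*\|_P\le L/\sqrt s$. If $h$ ranks document $i$ above document $j$, then
$$(p_j-p_i)_+\le|h(x_i)-h^*(x_i)|+|h(x_j)-h^*(x_j)| .$$
Hence $\rho(h)\le L/\sqrt s$. There are at most $(2|\mathcal C|)^s$ candidates, so the empirical minimizer $\hat h$ satisfies
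$$\mathbb E\rho(\hat h)\le\frac L{\sqrt s}+O\Big(\sqrt{s\log(2|\mathcal C|)/n}\Big).$$

It remains to compare $\rho$ with the ranking error. For a level $\theta\in[0,1]$, suppose $N_\theta$ documents have relevance above $\theta$, and $k_\theta$ of them lie outside the first $N_\theta$ positions. There are then at least $k_\theta^2$ inverted pairs across this level. Taking $v$ in (2) to be the decreasing rearrangement of $p$ gives
$$\operatorname{err}(\pi)\le\frac1m\sum_i|p_{\pi(i)}-v_i|=\frac2m\int_0^1k_\theta\,d\theta\le2\Big(\frac1{m^2}\sum_{i<j}(p_{\pi(j)}-p_{\pi(i)})_+\Big)^{1/2}.$$
Thus $\mathbb E\operatorname{err}(\hat h)\le2\sqrt{\mathbb E\rho(\hat h)}$. It suffices to take $s=O(L^2/\epsilon^4)$ and $n=O(s\log(2|\mathcal C|)/\epsilon^4)$. ∎
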